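\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{A Square-Root Law for Strongly Local Coordination of\\
Deteriorating Jobs on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the length of a job grows with its starting time, every delay is multiplied by the jobs that follow it, and selfish scheduling can be exponentially inefficient. Borenstein and Tamir showed that a simple priority list stops this cascade if the machines are identical and all jobs deteriorate at the same rate. We ask how far it can be contained when the machines differ. We consider \emph{strongly local} coordination mechanisms, in which a machine sees only the jobs that chose it and their processing times on it. For $n$ linearly deteriorating jobs on unrelated machines, with rates bounded by a positive constant, we prove that the best Price of Anarchy (PoA) of such a mechanism lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$.

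The lower bound holds already on two machines. It allows the policies to use job identities and delays, and it assumes neither symmetry nor independence of irrelevant alternatives. The upper bound is attained by an anonymous mechanism that knows bounds on the number of jobs and on the rates, and may idle and hold finished jobs. It always has a pure Nash equilibrium, and it also handles shrinking jobs that are not delay-averse. In contrast, every mechanism based on priority lists has PoA $2^{\Omega(n)}$ on two related machines with any fixed distinct speeds. Finally, if the machines are $1+\eta$ times faster than those of the optimum, our mechanism can be tuned to achieve ratio $n^{O(1/\eta)}$.
\end{abstract}

\section{Introduction}

In a scheduling game, each job selects a machine so as to finish as early as possible. The designer cannot dictate these choices, but can announce how every machine will treat the jobs that select it. Such a collection of local policies is a \emph{coordination mechanism}~\cite{CKN09}.

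Borenstein and Tamir~\cite{BT26} recently studied coordination mechanisms for jobs whose lengths depend on their starting times. They identified \emph{cascading delays} as the main source of inefficiency. A job with deterioration rate $a$ multiplies any earlier delay by $1+a$, so an equilibrium can be exponentially worse than the optimum. Their remedy applies to identical machines and a common rate. Machine-dependent deterioration is the first direction that they leave open.

The basic question is whether some mechanism can stop the cascade on heterogeneous machines. The classical theory does not answer it. On a logarithmic time scale, deteriorating jobs resemble jobs of fixed length. However, losing a constant factor on that scale can mean losing an exponential factor in real time. What matters is the \emph{additive} error of selfish load balancing, whereas mechanisms for fixed-length jobs are evaluated by their multiplicative error.

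We answer the question for strongly local mechanisms on unrelated machines. For $n$ jobs with bounded rates, no such mechanism has a polynomial Price of Anarchy. The exponent can nevertheless be reduced from $n$, which is the best that priority lists achieve, to $\sqrt{n\log n}$, and it cannot be reduced below order $\sqrt n$.

\subsection{Notations and Problem Statement}

A game has a set $N\subseteq\{1,\ldots,n\}$ of jobs, where $n\ge2$, and a set $M$ of machines. If job $i$ starts on machine $j$ at time $t$, it occupies the machine for $p_{ij}(t)>0$ time units. The machines are \emph{related} if $p_{ij}(t)=p_i(t)/s_j$ for speeds $s_j$, and \emph{unrelated} in general. A \emph{schedule} gives each job a machine and a starting time, so that jobs on the same machine do not overlap. We denote by $\OPT$ the infimum of the makespan over all schedules. We write $z^+=\max\{z,0\}$.

\begin{definition}
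A \emph{strongly local mechanism} consists of a policy for each machine $j$. Its input is the set $J$ of jobs that chose $j$, with their labels and their functions $(p_{ij})_{i\in J}$. Its output is a schedule of $J$ on $j$ and, for each $i\in J$, a \emph{completion time} $C_j(i,J)$, which is not earlier than the end of the processing of $i$. The policy may depend on $j$, on the number of machines, and on the bounds $n$ and $a$ that define the classes below.
\end{definition}

Thus a machine may idle, and may hold a finished job before returning it. A mechanism is \emph{anonymous} if the completion times do not depend on the labels. A \emph{priority mechanism} is the special case in which each machine fixes in advance a total order on all pairs (label, function), and processes its jobs in this order without idling or holding.

In a profile $\sigma\in M^N$, let $J_j$ be the set of jobs that choose machine $j$. The cost of job $i$ is $C_{\sigma_i}(i,J_{\sigma_i})$, and $\Cmax(\sigma)$ is the largest cost. In particular, all waiting caused by the mechanism is counted in the social cost. A profile is a \emph{pure Nash equilibrium} (NE) if no job can strictly reduce its cost by changing its machine. The \emph{Price of Anarchy} (PoA)~\cite{KP99} of a mechanism on a class of games is the supremum of $\Cmax(\sigma)/\OPT$ over all NE of all games in the class.

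In~\cite{BT26}, the benchmark is the best profile under the given policies. Once delays are allowed, a mechanism could look good against that benchmark by making every profile bad, so we use the unrestricted optimum. Our lower bound for priority mechanisms holds for both benchmarks.

\medskip\noindent{\bf Game Classes:}
Let $d(p)=\inf_{t\ge0}\,(t+p(t))$ be the earliest time at which a job with function $p$ can end. For $a>0$, we call $p$ \emph{$a$-regular} if $d(p)>0$, the ratio $p(t)/t$ is non-increasing for $t>0$, and
\[
p(t)\le d(p)+a\,t\qquad\text{for all } t>d(p).
\]
We consider two classes, both with at most $n$ jobs and any number of unrelated machines.
\begin{description}
\item[$\G_{n,a}$:] Games in which every $p_{ij}$ is $a$-regular.
\item[$\G^+_{n,a}$:] Games in which $p_{ij}(t)=b_{ij}+a_{ij}t$, with $b_{ij}>0$ and $0\le a_{ij}\le a$.
\end{description}
Clearly $\G^+_{n,a}\subseteq\G_{n,a}$. A concave non-decreasing function with $p(0)>0$ and slope at most $a$ is $a$-regular. So is every non-increasing function with $d(p)>0$, since it satisfies $p(t)\le d(p)$ for $t>d(p)$. In particular, $\G_{n,a}$ allows the shrinking jobs $\max\{\tau,b-\alpha t\}$ of~\cite{BT26}, with any threshold $\tau>0$ and any rate $\alpha\ge0$. This includes jobs that are not \emph{delay-averse}, that is, jobs that may end earlier by starting later. Growing and shrinking jobs may appear in the same game.

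\medskip\noindent{\bf Logarithmic Time:}
Our lower bounds use the following familiar property of proportional deterioration. We call $\ln(1+t)$ the \emph{log-time} of $t$.

\begin{observation}\label{ob:log}
A job with $p(t)=\alpha(1+t)$ advances the log-time by exactly $\ln(1+\alpha)$, whenever it starts. If two makespans have log-times $\ell\ge\ell'>0$, then their ratio is $(e^{\ell}-1)/(e^{\ell'}-1)\ge e^{\ell-\ell'}$.
\end{observation}

\subsection{Related Work}

On one machine, linearly deteriorating jobs are optimally ordered by the ratio of basic time to rate~\cite{GG88,BY90}. An approximation scheme for identical machines appears in~\cite{KN07}.

For jobs of fixed length, coordination mechanisms were introduced in~\cite{CKN09} and studied on unrelated machines in~\cite{ILMS09,AFJMS15}. Arbitrary priority lists are analyzed in~\cite{RST21}. Azar et al.~\cite{AFJMS15} distinguished strongly local policies from \emph{local} ones, which also see the lengths of their jobs on the other machines. Their lower bounds concern ordering policies that satisfy independence of irrelevant alternatives. Abed and Huang~\cite{AH12} proved a lower bound of $\Omega(\log m/\log\log m)$ on $m$ machines for deterministic preemptive mechanisms, assuming symmetry and an independence condition. These results bound the multiplicative error as a function of $m$. We need an additive error that grows with the number of jobs on two machines.

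Our mechanism is closest to those of Caragiannis~\cite{Car13} and Caragiannis and Fanelli~\cite{CF16}. From them we take the idea of setting a job's completion time to a root of its marginal contribution to a potential. Their mechanisms are for fixed lengths, and use the minimal length of a job over all machines. Delays that charge a job for its effect on others also appear in~\cite{BIKM14}. Exponential potentials are standard in online load balancing~\cite{AAFPW97}. Our equilibrium and convergence arguments follow the patterns of~\cite{Rou15,AAEMS08}.

Games with proportionally deteriorating jobs on parallel machines were studied in~\cite{LLL14,CLTY17}. Borenstein and Tamir~\cite{BT26} consider linear functions of both signs. For $m$ identical machines and a common positive rate $a$, they show that an arbitrary global list can have PoA of order $(1+a)^{n/m}$, while Shortest Basic Processing Time (SBPT) has PoA at most $\frac{2m+am-1}{m+a}$. They also show that priority lists may admit no NE when jobs are not delay-averse. We are not aware of an earlier subexponential guarantee for deteriorating jobs on non-identical machines, or of a lower bound for such jobs that applies to all strongly local mechanisms.

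\subsection{Our Contributions}

Our main result determines the logarithm of the optimal PoA, for every fixed $a$, up to a factor of $O(\sqrt{\log n})$.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$ and $a>0$.
\begin{enumerate}
\item Every strongly local mechanism has PoA at least $(1+a)^{\sqrt n/1000}$ on $\G^+_{n,a}$, already on two unrelated machines.
\item There is an anonymous strongly local mechanism, depending on $n$ and $a$, under which every game in $\G_{n,a}$ has a NE, and whose PoA on $\G_{n,a}$ is at most $e^8n\,(1+a)^{7\sqrt{n\ln(3n)}}$.
\end{enumerate}
\end{theorem}

The sum of the completion times is between $\Cmax$ and $n\Cmax$. Hence both bounds also hold, up to a factor of $n$, for the total completion time objective.

In Section~\ref{sec:lists} we consider the model of~\cite{BT26} itself, namely priority lists on related machines. For any two fixed distinct speeds and any fixed $a>0$, the best PoA of a priority mechanism is $2^{\Theta(n)}$. Any subexponential guarantee therefore requires a richer policy.

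In Section~\ref{sec:lower} we prove the first part of Theorem~\ref{thm:main}. Since nothing is known about the policies, we draw a profile at random and then build a game in which it is stable. If the policies react weakly to differences in load, an unbalanced profile is stable. If they react strongly, the weight that a job would add to the other machine keeps it in place, and many useful exchanges are missed. The two losses balance at order $\sqrt n$.

In Section~\ref{sec:upper} we prove the second part, using the \emph{Tempered Marginal Cost} (TMC) mechanism. Under TMC, every sequence of improving moves converges, and a natural dynamics reaches the stated guarantee quickly. We also consider speed augmentation. For fixed $a$, a speed advantage of $1+\eta$ reduces the ratio to $n^{O(1/\eta)}$. For small $\eta\ge n^{-1/2}$, every strongly local mechanism has ratio $2^{\Omega(1/\eta)}$.

The proofs for priority lists and for speed augmentation are given in the appendix.

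\section{Equilibrium Inefficiency of Priority Lists}\label{sec:lists}

Under SBPT, every NE of a game in $\G^+_{n,a}$ has makespan at most $n(1+a)^{n-1}\OPT$. Indeed, every job $i$ has a machine with $b_{ij}\le\OPT$, and the jobs that would precede it there have no larger basic times. We show that, apart from the constant in the exponent, no list does better once two speeds differ. Games with positive deterioration on two related machines always have a NE under priority lists~\cite[Theorem~2.2]{BT26}, so the following statement is not vacuous.

\begin{theorem}\label{thm:lists}
Fix $a>0$ and two machines with speeds $s_1=s>1$ and $s_2=1$. There is a constant $c=c(a,s)>0$ such that, for all large $n$ and every priority mechanism, some game in $\G^+_{n,a}$ on these related machines has the following property. The makespan of every NE is at least $2^{cn}$ times that of the best profile under the same lists.
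\end{theorem}

\noindent{\bf Proof Overview:}
In log-time, a job with rate $\alpha$ has weight $\ln(1+\alpha/s_j)$. This is not proportional to $1/s_j$, and it is efficient to send jobs with small rates to the fast machine. Consider jobs with a small rate and a huge basic time. If the fast machine gives them low priority, it is filled with jobs of the wrong kind. If it gives one of them high priority, that job starts at once and wastes a long interval of the fast machine's log-time. In both cases the loss in log-time is linear in $n$.\hfill$\square$

\section{Equilibrium Inefficiency of Strongly Local Mechanisms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $n\ge n_0$ and $a>0$, every strongly local mechanism has a game in $\G^+_{n,a}$ on two machines, and a NE $\sigma$ of this game, with $\Cmax(\sigma)\ge(1+a)^{\sqrt n/1000}\,\OPT$.
\end{theorem}

Fix a mechanism. Assume for now that $n$ is even and large, and let $N=\{1,\ldots,n\}$.

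\subsection{Games Built Around a Random Profile}

Let $\xi=\frac1{50}$, $\mu=\frac12\ln(1+a)$ and $D=\lfloor\sqrt n/16\rfloor$. A \emph{level} is one of the $n$ numbers $\frac{1}{2n},\frac{3}{2n},\ldots,\frac{2n-1}{2n}$. A job that has level $x$ on a machine has there the \emph{weight} $w=e^{\xi x}\in[1,1+2\xi]$ and the function
\[
p(t)=(e^{\mu w}-1)(1+t).
\]
Its rate is at most $e^{2\mu}-1=a$, and it advances the log-time by $\mu w$.

A \emph{configuration} is a partition $N=J_1\cup J_2$, together with a level $x_i$ for each job $i$ on its own machine. By strong locality, the configuration determines all completion times, although the functions of the jobs on the opposite machines are not yet specified.

Call a level $x$ \emph{safe} for job $i$ if the job would not strictly reduce its cost by moving alone to the opposite machine and having level $x$ there. This too depends only on the configuration. Let $f_i$ be the fraction of levels that are not safe for $i$.

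We complete the configuration to a game as follows. If $i$ has a safe level, its level on the opposite machine is the smallest safe one, denoted $x'_i$. All smaller levels are unsafe, so
\begin{equation}\label{eq:rank}
x'_i\le f_i+\frac1{2n}.
\end{equation}
Otherwise $f_i=1$, and we call $i$ \emph{blocked}. On the opposite machine it gets a fixed length that exceeds its current cost, and we write $x'_i=\infty$. The resulting game belongs to $\G^+_{n,a}$, and \emph{the profile $(J_1,J_2)$ is a NE of it}.

Let $W_j$ be the total weight on machine $j$ in this profile, and let $W=\max\{W_1,W_2\}$. Let $W^*$ be the smallest possible maximal total weight over all assignments that leave the blocked jobs in place. The log-time of the NE makespan is at least $\mu W$, and that of $\OPT$ is at most $\mu W^*$. By Observation~\ref{ob:log},
\begin{equation}\label{eq:ratio}
\Cmax/\OPT\ \ge\ e^{\mu(W-W^*)}.
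\end{equation}

\begin{lemma}\label{lem:gap}
For all large even $n$, some configuration has $W-W^*\ge\sqrt n/400-2$.
\end{lemma}

Theorem~\ref{thm:lower} follows. Omitting one job if $n$ is odd, the lemma gives $W-W^*\ge\sqrt n/500$ for all $n\ge n_0$, where $n_0$ is an absolute constant. We then apply~\eqref{eq:ratio}.

To prove the lemma, let $\mathcal D_h$ be the distribution of configurations in which $J_1$ is a uniformly random set of $h$ jobs, and the levels are independent and uniform. For $0\le k\le n-1$, consider also the following experiment. Choose a uniformly random job $i$, and a uniformly random set $A$ of $k$ other jobs. Let $A'$ consist of the remaining $n-1-k$ jobs. Give the jobs of $A\cup\{i\}$ levels on machine~1, and the jobs of $A'\cup\{i\}$ levels on machine~2, all independent and uniform. Define
\[
\phi_k=\Pr\big[\,C_1(i,A\cup\{i\})\le C_2(i,A'\cup\{i\})\,\big].
\]
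Under $\mathcal D_h$, a random job of $J_1$ that tests a random level on machine~2 faces exactly this experiment with $k=h-1$. A random job of $J_2$ that tests a random level on machine~1 faces it with $k=h$. Therefore,
\begin{equation}\label{eq:f}
\E\sum_{i\in J_1}f_i=h\,(1-\phi_{h-1}),\qquad
\E\sum_{i\in J_2}f_i\le(n-h)\,\phi_h .
\end{equation}
We distinguish two cases, according to how fast $\phi_k$ drops near $k=n/2$.

\subsection{Policies That React Weakly to Load}

\begin{claim}\label{cl:weak}
If $\phi_{n/2+D-1}\ge\frac14$ or $\phi_{n/2-D}\le\frac34$, then some configuration has $W-W^*\ge\lfloor D/3\rfloor$.
\end{claim}
\begin{proof}
Use $\mathcal D_{n/2+D}$ in the first case and $\mathcal D_{n/2-D}$ in the second. Call the machine with $n/2+D$ jobs \emph{heavy}. A blocked job has $f_i=1$, so by~\eqref{eq:f} the expected fraction of unblocked jobs on the heavy machine is at least $\frac14$. If this fraction is at least $\frac18$ with probability $\pi$, then $\frac14\le\pi+\frac18(1-\pi)$. Hence $\pi\ge\frac17$.

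The weight of the heavy machine minus that of the other has mean at least $2D$ and variance at most $n\xi^2$. For large $n$ we have $D\ge\sqrt n/17$. By Chebyshev's inequality, the difference is below $D$ with probability at most $n\xi^2/D^2\le\frac{289}{2500}<\frac17$.

So in some configuration the difference is at least $D$, and the heavy machine has at least $n/16\ge D$ unblocked jobs. Move $\lfloor D/3\rfloor$ of them. All weights are in $[1,2]$, so the heavy machine now has weight at most $W-\lfloor D/3\rfloor$, and the other has at most $W-D+2D/3$.
\end{proof}

\subsection{Policies That React Strongly to Load}

Here the improvement comes from exchanging jobs. For a configuration and a real number $u$, define
\[
\Gamma(u)=\sum_{i\in J_1}(x_i+u-x'_i)^+ +\sum_{i\in J_2}(x_i-u-x'_i)^+ .
\]
Blocked jobs contribute zero. The parameter $u$ represents an exchange rate between the machines. The next claim says that a gain at every exchange rate can be turned into a smaller maximal load.

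\begin{claim}\label{cl:dual}
Every configuration satisfies $W-W^*\ge\frac\xi4\min_{|u|\le1}\Gamma(u)-2$.
\end{claim}
\begin{proof}
Let $w_{ij}$ be the weight of job $i$ on machine $j$. Consider the linear program that minimizes $T$ subject to $\sum_iw_{ij}z_{ij}\le T$, $\sum_jz_{ij}=1$ and $z,T\ge0$, where a blocked job has a variable only for its own machine. A basic optimal solution has at most $n+2$ positive variables, one of which is $T$. As in~\cite{Pot85}, at most one job is split, so $W^*\le T+2$.

By duality, there are $y_1,y_2\ge0$ with $y_1+y_2=1$ and $T=\sum_i\min_jy_jw_{ij}$, where the minimum is over the machines available to $i$. Since $W\ge y_1W_1+y_2W_2$,
\[
W-W^*+2\ \ge\ \sum_{i\in J_1}\big(y_1e^{\xi x_i}-y_2e^{\xi x'_i}\big)^+
+\sum_{i\in J_2}\big(y_2e^{\xi x_i}-y_1e^{\xi x'_i}\big)^+ ,
\]
with the blocked jobs omitted from both sums.

Assume that $y_1\ge\frac12$; the other case is symmetric and leads to $u\le0$. If $y_2<e^{-\xi}y_1$, replace $y_2$ by $e^{-\xi}y_1$ on the right-hand side. The first sum does not increase, and the second remains zero. We may thus write $y_2=e^{-\xi u}y_1$ with $0\le u\le1$. The terms of the two sums become $y_1(e^{\xi x_i}-e^{\xi(x'_i-u)})^+$ and $y_1(e^{\xi(x_i-u)}-e^{\xi x'_i})^+$. The derivative of $e^{\xi z}$ is at least $\xi/2$ for $z\ge-1$, so their total is at least $\frac\xi4\Gamma(u)$.
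\end{proof}

\begin{claim}\label{cl:strong}
If $|h-n/2|\le D$, then under $\mathcal D_h$,
\[
\E\Big[\min_{|u|\le1}\Gamma(u)\Big]\ \ge\ \frac n2\,(\phi_{h-1}-\phi_h)-2D-\sqrt n-\frac12 .
\]
\end{claim}
\begin{proof}
Let $\clip z=\min\{1,z^+\}$. For every job $i$ and every real $z$,
\[
(z-x'_i)^+\ \ge\ \clip z-f_i-\frac1{2n}.
\]
For a blocked job the right-hand side is negative. For any other job, use $(z-x'_i)^+\ge z^+-x'_i$ and~\eqref{eq:rank}. Summing over the jobs,
\begin{equation}\label{eq:H}
\Gamma(u)\ge H(u)-\sum_{i\in N}f_i-\frac12,\qquad\text{where }
H(u)=\sum_{i\in J_1}\clip{x_i+u}+\sum_{i\in J_2}\clip{x_i-u}.
\end{equation}

A uniform level $x$ has the same distribution as $1-x$, and $\clip{1-z}=1-\clip z$. Hence $\E\clip{x+u}+\E\clip{x-u}=1$. It follows that $\E H(u)\ge\min\{h,n-h\}\ge n/2-D$ for every fixed $u$.

Next we bound the deviation of $H$, uniformly in $u$. Let $K_j(z)$ be the number of jobs in $J_j$ with $x_i>z$. This is a binomial variable with variance at most $n/4$, and it is deterministic for $z\notin[0,1]$. Since $\clip{x+u}=\int_{-u}^{1-u}\mathbf 1[x>z]\,dz$,
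\[
\sup_u\,|H(u)-\E H(u)|\ \le\ \sum_{j=1}^2\int_0^1|K_j(z)-\E K_j(z)|\,dz .
\]
The expectation of the right-hand side is at most $\sqrt n$. Thus $\E[\min_{|u|\le1}H(u)]\ge n/2-D-\sqrt n$.

Finally, by~\eqref{eq:f} and $|h-n/2|\le D$,
\[
\E\sum_{i\in N}f_i\ \le\ h(1-\phi_{h-1})+(n-h)\phi_h\ \le\ \frac n2\,(1-\phi_{h-1}+\phi_h)+D .
\]
Substituting the last two bounds in~\eqref{eq:H} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If Claim~\ref{cl:weak} applies, we are done. Otherwise $\phi_{n/2-D}-\phi_{n/2+D-1}>\frac12$. This difference is the sum of the $2D-1$ terms $\phi_{h-1}-\phi_h$ with $|h-n/2|<D$, so one of them is at least $\frac1{4D}$. By Claim~\ref{cl:strong}, some configuration has
\[
\min_{|u|\le1}\Gamma(u)\ \ge\ \frac n{8D}-2D-\sqrt n-\frac12\ \ge\ 2\sqrt n-\frac{\sqrt n}8-\sqrt n-\frac12\ \ge\ \frac{\sqrt n}2 .
\]
By Claim~\ref{cl:dual}, this configuration has $W-W^*\ge\sqrt n/400-2$.
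\end{proof}

\begin{remark}
The proof uses only two facts about costs: they are determined by the data on the job's own machine, and a sufficiently long processing time deters a job from moving. It therefore also covers randomized policies, when jobs minimize their expected completion time, and non-negative local tolls. It extends to more than two machines by blocking every job on the additional ones.
\end{remark}

\section{An Efficient Coordination Mechanism}\label{sec:upper}

The lower bound suggests that one job should change the price of a machine by a factor of roughly $1+n^{-1/2}$. We achieve this by charging each job its marginal contribution to a potential in which time is raised to a suitable power.

Throughout this section the game belongs to $\G_{n,a}$. The mechanism has one parameter, $\kappa\in(0,1]$. Let
\[
\lambda=\ln(1+a)+\frac1n,\qquad \eps=\frac\kappa\lambda,\qquad \beta=e^\kappa,\qquad \theta=1-e^{-\kappa/n}.
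\]
Note that $\beta\le1+2\kappa$ and $\frac\kappa{2n}\le\theta\le\frac\kappa n$.

\subsection{TMC Scheduling Policy}

We first describe each job by a few numbers. A \emph{mode} of a function $p$ is a pair $(r,q)$ with
\[
r=2^k\,n\,d(p)\ \text{ for an integer } k\ge0,\qquad
q=\max\Big\{\frac\lambda n,\ \ln\Big(1+\frac{p(r)}r\Big)\Big\}.
\]
If $p(t)=b+\alpha t$ with $\alpha\ge0$, or if $p$ is non-increasing, we allow only $k=0$. A job in mode $(r,q)$ will not be started before time $r$.

\begin{lemma}\label{lem:modes}
Let $p$ be $a$-regular.
\begin{enumerate}
\item[(i)] Every mode $(r,q)$ satisfies $\lambda/n\le q\le\lambda$, and $t+p(t)\le e^qt$ for all $t\ge r$.
\item[(ii)] For every $S\ge0$ there is a mode with $r\le n(S+p(S))$ that, if $S>0$, also satisfies $q\le\ln(1+p(S)/S)+(1+\lambda)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $r\ge n\,d(p)>d(p)$, regularity gives $p(r)/r\le a+1/n$, and so $q\le\lambda$. The rest of (i) holds because $p(t)/t$ is non-increasing.

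For (ii), take the mode with the largest $r\le n(S+p(S))$. It exists because $d(p)\le S+p(S)$. It suffices to show that $p(r)/r\le p(S)/S+1/n$ when $S>0$. If $p(t)=b+\alpha t$, then $p(r)/r=\alpha+1/n$. If $p$ is non-increasing, then $p(r)/r\le d(p)/r=1/n$. Otherwise all values of $k$ are allowed, so $r\ge n(S+p(S))/2\ge S$ and $p(r)/r\le p(S)/S$.
\end{proof}

Let $\nu$ be the measure on $(0,\infty)$ with $\nu((0,r])=r^\eps$. For a finite collection of modes $Z=((r_i,q_i))_{i\in J}$, define
\[
Q_Z(r)=\sum_{i:\,r_i\ge r}q_i,\qquad
\Psi(Z)=\int_0^\infty\big(e^{\eps Q_Z}-1\big)\,d\nu,\qquad
P_Z(r)=\int_0^r e^{\eps Q_Z}\,d\nu .
\]
Adding a new mode $(r,q)$, or removing the mode of $i\in J$, changes $\Psi$ as follows:
\begin{equation}\label{eq:marg}
\Psi(Z+(r,q))-\Psi(Z)=(e^{\eps q}-1)P_Z(r),\qquad
\Psi(Z)-\Psi(Z-i)=(1-e^{-\eps q_i})P_Z(r_i).
\end{equation}
For a set $J$ of jobs, let $\Psi_j(J)$ be the minimum of $\Psi(Z)$ over all choices of one mode of $p_{ij}$ for each $i\in J$, with $\Psi_j(\emptyset)=0$. The minimum is attained: since $\Psi(Z)\ge(e^{\kappa/n}-1)\max_ir_i^\eps$, only finitely many choices lie below any given value.

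\medskip\noindent{\bf The TMC Policy:}
Given its set of jobs $J$, machine $j$ does the following.
\begin{enumerate}
\item It selects modes $Z=((r_i,q_i))_{i\in J}$ that attain $\Psi_j(J)$.
\item It processes the jobs in non-decreasing order of $r_i$, starting each job as early as possible, but not before $r_i$.
\item It returns job $i$ at time
\[
C_j(i,J)=\left(\frac{\Psi_j(J)-\Psi_j(J\setminus\{i\})}{\theta}\right)^{1/\eps}.
\]
\end{enumerate}

The mechanism is strongly local and anonymous. For linearly growing jobs and for shrinking jobs there is nothing to select in step~1, and after sorting, $\Psi_j(J)$ is a sum of $|J|$ explicit terms. For other regular functions we make no claim about the running time of the minimization.

\begin{lemma}\label{lem:feasible}
The processing of job $i$ ends by time $C_j(i,J)$.
\end{lemma}
\begin{proof}
Among $i$ and the jobs before it, let $h$ be the last one that starts exactly at its own time $r_h$. The first job does so, and hence $h$ exists. The jobs from $h$ to $i$ run without a break, and all are counted in $Q_Z(r_h)$. By Lemma~\ref{lem:modes}(i), job $i$ ends by time $r_he^{Q_Z(r_h)}$.

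On the other hand, $\Psi_j(J\setminus\{i\})\le\Psi(Z-i)$, $\eps q_i\ge\kappa/n$, and $Q_Z$ is non-increasing. By~\eqref{eq:marg},
\[
\Psi_j(J)-\Psi_j(J\setminus\{i\})\ \ge\ \theta P_Z(r_i)\ \ge\ \theta P_Z(r_h)\ \ge\ \theta\big(r_he^{Q_Z(r_h)}\big)^\eps .\qedhere
\]
\end{proof}

\subsection{Equilibrium Existence}

For a profile $\sigma$, let $\Phi(\sigma)=\sum_j\Psi_j(J_j)$.

\begin{theorem}\label{thm:exist}
Under TMC, every sequence of improving moves in a game of $\G_{n,a}$ is finite. In particular, a NE exists.
\end{theorem}
\begin{proof}
If a job moves and its cost changes from $C$ to $C'$, then by the definition of the completion times, $\Phi$ changes by $\theta((C')^\eps-C^\eps)$. So a move is improving if and only if it decreases $\Phi$, and there are finitely many profiles.
\end{proof}

In \emph{max-gain dynamics}, each step performs a move that decreases $\Phi$ the most, until a NE is reached.

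\subsection{The Price of Anarchy}

\begin{theorem}\label{thm:upper}
Let $\kappa=\sqrt{\ln(3n)/n}$. Under TMC, every NE $\sigma$ of a game in $\G_{n,a}$ satisfies
\[
\Cmax(\sigma)\ \le\ e^8\,n\,(1+a)^{7\sqrt{n\ln(3n)}}\cdot\OPT .
\]
The same bound holds for every profile reached from a profile $\sigma_0$ after at least $2n^2\ln(\Cmax(\sigma_0)/\OPT)$ steps of max-gain dynamics.
\end{theorem}

We compare a profile with a \emph{reference assignment}, which gives each job $i$ a machine $j^*(i)$ and a mode $(r^*_i,q^*_i)$ on that machine. Let $Q^*_j$ be the function $Q_Z$ for the reference modes on machine $j$. The following lemma holds for every $\kappa\in(0,1]$.

\begin{lemma}\label{lem:key}
Suppose that a reference assignment and a number $B>0$ satisfy
\begin{equation}\label{eq:ref}
\beta\,Q^*_j(r)\le\ln(B/r)\qquad\text{whenever } Q^*_j(r)>0 .
\end{equation}
Let $U=3\kappa n^2B^\eps$, and let $\sigma$ be any profile.
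\begin{enumerate}
\item[(i)] If $\Phi(\sigma)>U$, then some move decreases $\Phi$ by at least $(\Phi(\sigma)-U)/(2n)$.
\item[(ii)] If $\Phi(\sigma)\le2U$, then $\Cmax(\sigma)\le(3n)^{3\lambda/\kappa}B$.
\end{enumerate}
In particular, every NE satisfies the bound in (ii).
\end{lemma}
\begin{proof}
Let $(r_i,q_i)$ be the mode selected for job $i$ in $\sigma$, and let $Q_j$ and $P_j$ be the corresponding functions on machine $j$. Let $g_i\ge0$ be the largest decrease of $\Phi$ that job $i$ can cause, where staying is allowed.

Remove the mode of $i$ from its machine, and add $(r^*_i,q^*_i)$ to machine $j^*(i)$. This gives a valid choice of modes for the profile $(j^*(i),\sigma_{-i})$. By~\eqref{eq:marg},
\[
g_i\ \ge\ (1-e^{-\eps q_i})\,P_{\sigma_i}(r_i)-(e^{\eps q^*_i}-1)\,P_{j^*(i)}(r^*_i).
\]
This also holds if $j^*(i)=\sigma_i$, since removing a mode can only decrease $P_{\sigma_i}$.

Let $c=(1-e^{-\kappa})/\kappa\ge\frac12$. For $0\le z\le\kappa$, concavity gives $1-e^{-z}\ge cz$, and convexity gives $e^z-1\le c\beta z$. Every mode has $\eps q\le\kappa$. Moreover, exchanging sums and integrals,
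\[
\sum_{i\in J_j}q_iP_j(r_i)=\int Q_j\,e^{\eps Q_j}\,d\nu,\qquad
\sum_{i:\,j^*(i)=j}q^*_iP_j(r^*_i)=\int Q^*_j\,e^{\eps Q_j}\,d\nu .
\]
Summing over the jobs, and using $(v-w)e^v\ge e^v-e^w$, we obtain
\begin{equation}\label{eq:smooth}
\sum_ig_i\ \ge\ c\sum_j\int\eps\,(Q_j-\beta Q^*_j)\,e^{\eps Q_j}\,d\nu
\ \ge\ c\Big(\Phi(\sigma)-\sum_j\int\big(e^{\eps\beta Q^*_j}-1\big)\,d\nu\Big).
\end{equation}

We have $\eps\beta Q^*_j\le3\kappa n$ everywhere, and by~\eqref{eq:ref}, $Q^*_j(r)=0$ for $r\ge B$. Substituting $v=r^\eps$ and using~\eqref{eq:ref} again,
\[
\int\big(e^{\eps\beta Q^*_j}-1\big)\,d\nu\ \le\ \int_0^{B^\eps}\Big(\min\Big\{e^{3\kappa n},\frac{B^\eps}v\Big\}-1\Big)\,dv\ =\ 3\kappa nB^\eps .
\]
The reference assignment uses at most $n$ machines, so~\eqref{eq:smooth} gives $\sum_ig_i\ge c(\Phi(\sigma)-U)$. This proves (i).

For (ii), the marginal contribution of any job is at most $\Phi(\sigma)$. Hence
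\[
\Cmax(\sigma)^\eps\ \le\ 2U/\theta\ \le\ 12n^3B^\eps\ \le\ (3n)^3B^\eps .
\]
Finally, in a NE no move decreases $\Phi$, so $\Phi\le U$ by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Note that $\kappa\le1$ for $n\ge2$. Take any schedule, with starting times $S_i$, ending times $F_i$ and makespan $T$. Let $j^*(i)$ be the machine of job $i$, and let $(r^*_i,q^*_i)$ be the mode given by Lemma~\ref{lem:modes}(ii) for $S=S_i$.

Fix $j$ and $r$ with $Q^*_j(r)>0$. Let $i_1,\ldots,i_k$ be the jobs on $j$ with $r^*_i\ge r$, in the order in which they are processed. The first satisfies $F_{i_1}\ge r^*_{i_1}/n\ge r/n$ and $q^*_{i_1}\le\lambda$. For $l\ge2$,
\[
q^*_{i_l}\ \le\ \ln\frac{F_{i_l}}{S_{i_l}}+\frac{1+\lambda}n\ \le\ \ln\frac{F_{i_l}}{F_{i_{l-1}}}+\frac{1+\lambda}n .
\]
The logarithms telescope, and so
\begin{equation}\label{eq:tele}
Q^*_j(r)\ \le\ 1+2\lambda+\ln(nT/r).
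\end{equation}
In addition, $(\beta-1)Q^*_j(r)\le2\kappa n\lambda$. Thus~\eqref{eq:ref} holds with $B=nT\,e^{1+2\lambda+2\kappa n\lambda}$. By Lemma~\ref{lem:key}, every profile with $\Phi(\sigma)\le2U$, and in particular every NE, satisfies
\[
\Cmax(\sigma)\ \le\ e\,nT\exp\Big(\lambda\Big[2+2\kappa n+\frac{3\ln(3n)}\kappa\Big]\Big)
\ \le\ e\,nT\exp\big(7\lambda\sqrt{n\ln(3n)}\big).
\]
The last factor equals $e^{7\kappa}(1+a)^{7\sqrt{n\ln(3n)}}$. Taking the infimum over $T$ proves the first statement.

For the dynamics, we first bound the initial potential. Consider the modes selected in $\sigma_0$. By~\eqref{eq:marg}, a job $i$ with cost $C$ has $\theta C^\eps\ge\frac12\eps q_iP_j(r_i)$, where $j$ is its machine. Summing over the jobs, and using $ve^v\ge e^v-1$, gives
\[
\Phi(\sigma_0)\ \le\ 2n\theta\,\Cmax(\sigma_0)^\eps\ \le\ 2\kappa\,\Cmax(\sigma_0)^\eps\ \le\ U\cdot\big(\Cmax(\sigma_0)/\OPT\big)^\eps,
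\]
where the last step uses $B\ge\OPT$. By Lemma~\ref{lem:key}(i), every step multiplies $(\Phi-U)^+$ by at most $1-\frac1{2n}$. Hence $\Phi\le2U$ after at least $2n\eps\ln(\Cmax(\sigma_0)/\OPT)$ steps, for every choice of the reference schedule. Since $\eps\le1/\lambda\le n$, the second statement follows.
\end{proof}

\subsection{Slightly Faster Machines}

The term $2\kappa n\lambda$ in the last proof comes from inflating the reference weights by the factor $\beta$. A small speed advantage, in the sense of~\cite{KP00}, absorbs this factor. Let $\OPT_\eta$ be the optimal makespan when every $p_{ij}$ is multiplied by $1+\eta$. Thus the machines in the game are $1+\eta$ times faster than those of the benchmark.

\begin{theorem}\label{thm:speed}
Fix $a>0$; the hidden constants below may depend on $a$.
\begin{enumerate}
\item For $0<\eta\le1$, under TMC with $\kappa=\eta e^{-\lambda}/4$, every NE $\sigma$ of a game in $\G_{n,a}$ has $\Cmax(\sigma)\le n^{O(1/\eta)}\,\OPT_\eta$.
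\item There is an absolute constant $\eta_0>0$ such that, for $n^{-1/2}\le\eta\le\eta_0$, every strongly local mechanism has a game in $\G^+_{n,a}$ on two unrelated machines, and a NE $\sigma$, with $\Cmax(\sigma)\ge2^{\Omega(1/\eta)}\,\OPT_\eta$.
\end{enumerate}
\end{theorem}

\section{Conclusions and Directions for Future Work}

For deteriorating jobs with bounded rates, differences between machines change what coordination can achieve. Priority lists are exponentially inefficient as soon as there are two distinct speeds. On unrelated machines, the best strongly local mechanism has PoA $2^{n^{1/2+o(1)}}$. This guarantee is compatible with anonymity and convergent dynamics, and it becomes polynomial with any constant speed advantage.

Three questions remain. First, the exponents in Theorem~\ref{thm:main} differ by a factor of order $\sqrt{\log n}$. Second, the lower bound of Section~\ref{sec:lower} chooses the function of a job on one machine without the other machine noticing. It does not apply to policies that see a job's functions on all machines, or to general policies on related machines. Our upper bound holds in both settings, and we do not know whether it can be improved there. Third, TMC holds finished jobs, and we do not know whether a policy that only reorders its jobs, in a way that depends on the whole set, can guarantee both a NE and a subexponential PoA.

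\appendix
\section{Missing Proofs}

\noindent{\bf Proof of Theorem~\ref{thm:lists}:}
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $a$ and $s$. We use jobs with $p_i(t)=\alpha(R+t)$, where $1\le R\le e^\rho$ and $\rho$ is chosen below. The \emph{weight} of such a job on machine $j$ is $\ln(1+\alpha/s_j)$. If it starts at time $t$ and ends at time $C$, then
\[
1+C\ge(1+\alpha/s_j)(1+t)\qquad\text{and}\qquad e^\rho+C\le(1+\alpha/s_j)(e^\rho+t).
\]
Hence a machine with total weight $W$ ends at a log-time in $[W,W+\rho]$, whatever the order of its jobs. The log-time is exactly $W$ if all its jobs have $R=1$.

An \emph{$X$-job} has $\alpha=a/2$ and $R=e^\rho$, and we denote its weights by $x_1<x_2$. A \emph{$Y$-job} has $\alpha=a$ and $R=1$, and we denote its weights by $y_1<y_2$. A job of weight $z$ on machine~2 has weight $\ln(s-1+e^z)-\ln s$ on machine~1. This function of $z$ is strictly convex and vanishes at $0$. Since $y_2>x_2$, it follows that $y_1/y_2>x_1/x_2$. Define
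\[
\omega_1=\frac{x_2}{x_1+x_2},\qquad \omega_2=\frac{x_1}{x_1+x_2},\qquad \gamma=\omega_1y_1-\omega_2y_2 .
\]
Then $\omega_1+\omega_2=1$, $\omega_1x_1=\omega_2x_2$ and $0<\gamma<y_1$.

Let $k$ be the largest integer with $2k+\lceil ky_2/x_1\rceil\le n$, so $k=\Theta(n)$. Let $h=\lceil ky_2/x_1\rceil$ and $\rho=\gamma k/4$. Form a pool of $2k$ $Y$-jobs and $h$ $X$-jobs, with distinct labels. Let $u$ be the first $X$-job of the pool in the list of machine~1. In this list, either at least $k$ of the $Y$-jobs precede $u$, or at least $k$ follow it.

\medskip\noindent\textbf{Case 1:} $k$ of the $Y$-jobs precede $u$.

The game consists of these $k$ jobs and all the $X$-jobs. Consider a NE with $z$ $Y$-jobs on machine~1. If $z<k$, the last $Y$-job on machine~2 ends at log-time at least $(k-z)y_2$. On machine~1 it would precede all the $X$-jobs, and end at log-time at most $(z+1)y_1$. Therefore $z\ge(k-1)/2$, which also holds if $z=k$. The total weights $W_1,W_2$ of the machines satisfy
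\[
\max\{W_1,W_2\}\ \ge\ \omega_1W_1+\omega_2W_2\ =\ \omega_1hx_1+\omega_2ky_2+\gamma z\ \ge\ ky_2+\gamma(k-1)/2 .
\]
The profile with all $X$-jobs on machine~1 and all $Y$-jobs on machine~2 ends at log-time at most $ky_2+x_1+\rho$. The difference is at least $\gamma k/4-O(1)$.

\medskip\noindent\textbf{Case 2:} $k$ of the $Y$-jobs follow $u$.

The game consists of these $k$ jobs and $u$. Job $u$ ends at time $ae^\rho/(2s)$ on machine~1, and not before $ae^\rho/2$ on machine~2. So in every NE it is first on machine~1, and ends at log-time at least $\rho-O(1)$. If $z$ $Y$-jobs follow it there, the log-time of the makespan is at least
\[
\max\{\rho+zy_1,\ (k-z)y_2\}-O(1)\ \ge\ \frac{ky_1y_2+\rho y_2}{y_1+y_2}-O(1),
\]
where we averaged the two terms with coefficients proportional to $y_2$ and $y_1$.

Now place $z^*=\lceil(ky_2+\rho)/(y_1+y_2)\rceil$ of the $Y$-jobs on machine~1, and all other jobs, including $u$, on machine~2. We have $z^*\le k$, since $\rho\le ky_1$. This profile ends at log-time at most
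\[
\max\{z^*y_1,\ (k-z^*)y_2+x_2+\rho\}\ \le\ \frac{ky_1y_2+\rho y_1}{y_1+y_2}+O(1).
\]
The difference is at least $\rho\,(y_2-y_1)/(y_1+y_2)-O(1)$.

\medskip
In both cases the difference in log-time is $\Omega(n)$, and Observation~\ref{ob:log} completes the proof.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:speed}:}
For the upper bound, take any schedule of the slower instance, with makespan $T$. Job $i$ runs on machine $j^*(i)$, starts at $S_i$, and ends at $F_i=S_i+(1+\eta)p(S_i)$, where $p=p_{ij^*(i)}$. Choose its mode by Lemma~\ref{lem:modes}(ii) with $S=S_i$, so that $r^*_i\le nF_i$.

If $S_i>0$, let $z=\min\{p(S_i)/S_i,\ e^\lambda-1\}$. Since $q^*_i\le\lambda$, we have $q^*_i\le\ln(1+z)+(1+\lambda)/n$. Moreover,
\[
\ln\frac{F_i}{S_i}\ \ge\ \ln(1+z)+\ln\Big(1+\frac{\eta z}{1+z}\Big)\ \ge\ \ln(1+z)+\frac{\eta e^{-\lambda}}2\,z\ \ge\ (1+2\kappa)\ln(1+z).
\]
As $\beta\le1+2\kappa\le2$, this gives $\beta q^*_i\le\ln(F_i/S_i)+2(1+\lambda)/n$. Also, $\beta q^*_i\le2\lambda$ for every job. Telescoping as in~\eqref{eq:tele}, we get $\beta Q^*_j(r)\le2+4\lambda+\ln(nT/r)$ whenever $Q^*_j(r)>0$. So Lemma~\ref{lem:key} applies with $B=e^{2+4\lambda}nT$, and every NE satisfies
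\[
\Cmax(\sigma)\ \le\ e^{2+4\lambda}\,n\,(3n)^{12\lambda e^\lambda/\eta}\cdot\OPT_\eta .
\]
Since $\lambda\le\ln(1+a)+\frac12$, the ratio is $n^{O(1/\eta)}$.

For the lower bound, let $k=\lfloor(2000\eta)^{-2}\rfloor$. Then $k\le n$, and $k\ge n_0$ if $\eta_0$ is small enough. Apply the construction of Section~\ref{sec:lower} to the given policies, with $k$ in place of $n$. It yields a NE with $W-W^*\ge\sqrt k/500$ and $W^*\le2k$.

Since $\ln(1+(1+\eta)\alpha)\le(1+\eta)\ln(1+\alpha)$, the log-time of $\OPT_\eta$ is at most $\mu(1+\eta)W^*$. In addition, $\eta W^*\le2\eta k\le\sqrt k/1000$. By Observation~\ref{ob:log},
\[
\Cmax(\sigma)/\OPT_\eta\ \ge\ e^{\mu\sqrt k/1000}\ =\ 2^{\Omega(1/\eta)} .
\]
\hfill$\square$

\end{document}
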